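# The Sharp Local Bound on Likelihood Loss for the COSEM-ML Algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The EM algorithm for emission tomography [1, 2] never lowers the Poisson likelihood, but it is slow. Ordered subsets [3] make it faster at the price of convergence. The COSEM algorithms [4, 5] recover convergence by storing the complete data and refreshing them one subset at a time. Rangarajan, Khurd, Hsiao and Gindi [5] showed that every sub-iteration descends on a complete data objective. In their simulations the likelihood itself also improved monotonically, and they noted that they had no proof of this.

COSEM-ML is an instance of the incremental EM algorithm of Neal and Hinton [6]. Later analyses have worked around the question of monotonicity. Gunawardana and Byrne [7] and Ahn *et al.* [8] proved convergence theorems that do not use it. Mokhtari *et al.* [9] obtained linear rates for a related cyclic method on smooth strongly convex sums. A rate limits how much likelihood a late iteration can lose, but that limit disappears as the conditioning worsens. We know of no earlier bound that determines the size of these losses independently of the system matrix.

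In this report, we determine their worst-case size for nondegenerate problems, when COSEM-ML is started near the solution. The largest fraction of the initial log-likelihood gap that can be lost in iteration $k$ is
$$\exp\Big(-(3\pi^2+o(1))\frac{k}{\log^2k}\Big).$$
The upper bound is uniform in the system matrix, the data and the subsets, however slowly the algorithm converges. The lower bound is a construction, whose size depends on $k$, that attains the constant $3\pi^2$. Three subsets already produce the order $k/\log^2k$, whereas with two subsets the worst loss decays geometrically. For distant starting points the losses need not decay at all.

Several of our tools are classical. The energy identity in Sec. 3.3 and the substitution in Sec. 5.2 come from the theory of Gauss–Seidel iterations [10]. The estimate in Sec. 4.2 plays the role that logarithmic convexity plays for evolution equations [11]. Sec. 6.3 combines the usual duality argument for approximate controllability with the two-constants theorem [12].

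## 2 Statement of the Problem

We follow the notation of [5]. A *problem* consists of a system matrix $H\ge0$, data $\mathbf g\ge0$ and a partition $S_1,\dots,S_L$ of the bins. Bin $i$ *sees* voxel $j$ if $H_{ij}>0$, and a subset sees $j$ if one of its bins does. We assume that each voxel is seen by a bin with $g_i>0$, and that each such bin sees a voxel. With $D_j=\sum_iH_{ij}$, the negative log-likelihood is
$$E(\mathbf f)=\sum_jD_jf_j-\sum_ig_i\log (H\mathbf f)_i .$$
Sub-iteration $l$ of COSEM-ML performs
$$\mathcal C_{ij}\leftarrow g_i\frac{H_{ij}f_j}{(H\mathbf f)_i}\quad(i\in S_l),\qquad f_j\leftarrow\frac1{D_j}\sum_i\mathcal C_{ij}.\tag{1}$$
As in [5], all of $\mathcal C$ is initialized by applying the first formula to an image $\mathbf f^0>0$. An iteration runs through $l=1,\dots,L$, and $\mathbf f^k$ is the image after $k$ iterations.

We call a problem *regular* if $E$ has a minimizer $\hat{\mathbf f}\ge0$ satisfying the standard nondegeneracy conditions:

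- $\partial_jE(\hat{\mathbf f})>0$ whenever $\hat f_j=0$.
- The columns of $H$ with $\hat f_j>0$, restricted to the rows with $g_i>0$, are linearly independent.

The *local relative loss* in iteration $k$ is
$$r_k=\limsup_{\mathbf f^0\to\hat{\mathbf f}}\frac{E(\mathbf f^{k+1})-E(\mathbf f^k)}{E(\mathbf f^0)-E(\hat{\mathbf f})}.\tag{2}$$
The descent property in [5] gives $r_k\le1$. Monotonicity would give $r_k\le0$. Put $\Lambda_k=k/\log^2k$.

**Theorem.** *As $k\to\infty$, the following hold.*

*(a) Over all regular problems, $\sup r_k=\exp(-(3\pi^2+o(1))\Lambda_k)$.*

*(b) Fix $n\ge2$. Over regular problems in which each voxel is seen by at most $n$ subsets, with $L$ unrestricted,*
$$\sup r_k=\exp(-(c_n+o(1))\Lambda_k),\qquad c_n=\frac{3\pi^2n}{n-1}.$$

*(c) Over regular problems with a fixed number $L$ of subsets, $\sup r_k$ is $\exp(-\Theta(\Lambda_k))$ if $L\ge3$, and $\exp(-\Theta(k))$ if $L=2$.*

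For the upper bounds we treat (a) as the case $n=\infty$, $c_\infty=3\pi^2$. The letter $K$ denotes constants that do not depend on $k$ and may change from line to line.

## 3 The Linearized COSEM-ML Algorithm

In this section, we reduce the upper bounds to an estimate on second differences of a linear iteration.

### 3.1 Removal of zero voxels

Suppose $\hat f_j=0$. The iterates are smooth functions of $\mathbf f^0$ near $\hat{\mathbf f}$. Let $y_t$ be the derivative at $\hat{\mathbf f}$, with respect to $f^0_j$, of $f_j$ after $t$ sub-iterations. Set $y_t=1$ for $t\le0$. By (1),
$$y_{t+1}=\sum_{s=t-L+1}^ta_sy_s\qquad(t\ge0),$$
where the $a_s\ge0$ are $L$-periodic and sum over a period to $1-\partial_jE(\hat{\mathbf f})/D_j\in(0,1)$. Hence $y_t<y_{t-L}$ for $1\le t\le L$. The identity $y_{t+1}-y_t=a_t(y_t-y_{t-L})$, valid for $t\ge1$, extends this to all $t\ge1$ by induction.

The gradient of $E$ vanishes on the positive voxels of $\hat{\mathbf f}$, and a voxel started at zero stays zero. The derivative of the numerator of (2) in $f_j^0$ is therefore $\partial_jE\cdot(y_{(k+1)L}-y_{kL})<0$. That of the denominator is positive.

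So, near $\hat{\mathbf f}$, setting all such $f_j^0$ to zero raises the numerator and lowers the denominator. Any positive upper bound on $r_k$ for the problem without these voxels thus holds for the original problem. From now on, $\hat{\mathbf f}>0$.

### 3.2 The updates as projections

Let $\hat{\mathcal C}$ be the complete data at $\hat{\mathbf f}$. We work with functions on the pairs $(i,j)$ with $\hat{\mathcal C}_{ij}>0$, with norm $\|w\|^2=\sum\hat{\mathcal C}_{ij}|w_{ij}|^2$. Table 1 lists the spaces and operators that we use.

| Symbol | Meaning |
|---|---|
| $\mathcal W$ | functions with $\sum_j\hat{\mathcal C}_{ij}w_{ij}=0$ for every $i$ |
| $\Pi$ | orthogonal projection onto $\mathcal W$ |
| $P$ | orthogonal projection onto functions of $j$ alone |
| $J_l$ | multiplication by the indicator of $i\in S_l$ |
| $V$ | $\sum_{l'<l}J_lPJ_{l'}$ |
| $P_d$ | $\sum_lJ_lPJ_l=P-V-V^*$ |
| $Q$ | $I-\Pi P$, acting on $\mathcal W$ |
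| $M$ | $I-\Pi V$, acting on $\mathcal W$ |

Table 1: Notation for the linearized algorithm

Note that $J_l$ commutes with $\Pi$. We write $\|w\|_Q^2=\langle Qw,w\rangle=\|(I-P)w\|^2$. Regularity gives $0\prec Q\preceq I$. Both $|Vw|$ and $|(V-V^*)w|$ are bounded pointwise by $P|w|$, so
$$\|M\|\le2,\qquad\|V-V^*\|\le1.\tag{3}$$

Write $f_j=\hat f_j(1+x_j)$ and $\mathcal C_{ij}=\hat{\mathcal C}_{ij}(1+w_{ij})$, so that $w\in\mathcal W$. To first order, (1) becomes $J_lw\leftarrow J_l\Pi x$ and $x\leftarrow Pw$. Also
$$E(\mathbf f)-E(\hat{\mathbf f})=\tfrac12\|(I-\Pi)x\|^2+O(\|x\|^3).$$

The first sub-iteration leaves the initial state $\Pi x^0$ unchanged. Each later one applies $T_l=I-J_lQ$. With $T=T_L\cdots T_1$ and $U=T_L\cdots T_2$, the state after $k\ge1$ iterations is $w^k=T^{k-1}U\Pi x^0$. Thus
$$r_k=\max_{x^0\ne0}\frac{\mathcal E(w^{k+1})-\mathcal E(w^k)}{\mathcal E_0},\tag{4}$$
where
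$$\mathcal E_0=\|(I-\Pi)x^0\|^2,\qquad \mathcal E(w)=\|(I-\Pi)Pw\|^2=\|w\|_Q^2-\|Qw\|^2.$$

### 3.3 The change in $E$ at each iteration

Let $\delta=Tw-w$. Then $J_l\delta=-J_lQ(w+\sum_{l'<l}J_{l'}\delta)$, that is, $M\delta=-Qw$. Expanding $\|w+\delta\|_Q^2$ gives
$$\|w\|_Q^2-\|Tw\|_Q^2=\|\delta\|^2+\langle P_d\delta,\delta\rangle\in\big[\|\delta\|^2,\,2\|\delta\|^2\big].\tag{5}$$
This is the quadratic part of the descent inequality in [5].

Each $T_l$ is self-adjoint for $\|\cdot\|_Q$ with spectrum in $[0,1]$, because $0\le\|J_lQw\|^2\le\|w\|_Q^2$. Put $\delta^k=w^{k+1}-w^k=T^{k-1}\delta^1$. Since $Px^0=x^0$,
$$\|\delta^1\|^2\le\|w^1\|_Q^2\le\|\Pi x^0\|_Q^2\le\mathcal E_0.\tag{6}$$

From (3), (5) and $Qw^k=-M\delta^k$, we get
$$\begin{aligned}\mathcal E(w^{k+1})-\mathcal E(w^k)&\le-\|\delta^k\|^2+\|M\delta^k\|^2-\|M\delta^{k+1}\|^2\\&\le-\|\delta^k\|^2+8\|\delta^k\|\,\|(I-T)\delta^k\|.\end{aligned}$$
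Completing the square shows that $r_k\le32\tau^2$ whenever, for all $x^0$,
$$\|(I-T)\delta^k\|\le\tfrac1{16}\|\delta^k\|+\tau\sqrt{\mathcal E_0}.\tag{7}$$

## 4 Proof of the Upper Bound

Fix $0<c<c_n$. In this section, we prove that $r_k\le Ke^{-c\Lambda_k}$ for $k\ge2$. All constants depend only on $c$ and $n$.

### 4.1 A parabolic enclosure

Let $w$ be a complex unit vector in $\mathcal W$. Put $x=Pw$, $q=\|w-x\|^2$ and $\alpha=\langle Mw,w\rangle$. At each voxel, at most $n$ of the functions $PJ_lw$ are nonzero. Hence $\langle P_dw,w\rangle=\sum_l\|PJ_lw\|^2\ge(1-q)/n$, and
$$2\operatorname{Re}\alpha=1+q+\langle P_dw,w\rangle\ge\max(1+1/n,\,2q).\tag{8}$$

For the imaginary part, let $b_{lj}=\sum_{i\in S_l}\hat{\mathcal C}_{ij}/\sum_i\hat{\mathcal C}_{ij}$. Then $(V-V^*)x=\phi x$, where
$$\phi_{ij}=\sum_{l'<l}b_{l'j}-\sum_{l'>l}b_{l'j}\qquad(i\in S_l).\tag{9}$$
Cut $[0,1]$ into consecutive intervals of lengths $b_{1j},\dots,b_{Lj}$. Then (9) is the average of $2t-1$ over the $l$th interval. At voxel $j$, therefore, $\phi$ has weighted mean zero and mean square
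$$\tfrac13\Big(1-\sum_lb_{lj}^3\Big)\le\tfrac13(1-n^{-2}).$$
Writing $w=x+(w-x)$ and using (3), we obtain
$$|\operatorname{Im}\alpha|=\tfrac12|\langle(V-V^*)w,w\rangle|\le\sqrt{q(1-n^{-2})/3}+q/2.\tag{10}$$

By (8) and (10), $\alpha/q$ lies in
$$\Omega=\{\chi:\operatorname{Re}\chi\ge1,\ |\operatorname{Im}\chi|\le\kappa\sqrt{\operatorname{Re}\chi}+\tfrac12\},\qquad\kappa^2=\tfrac23(1-1/n).$$
In particular, $\Omega$ contains the spectrum of $Z=Q^{-1}M=(I-T)^{-1}$. Note that $c_n=2\pi^2/\kappa^2$.

### 4.2 The second difference estimate

Choose $\kappa'>\kappa$ and $b$ with $\sqrt{c/2}<b<\pi/\kappa'$. Let
$$\Omega'=\{\chi:\operatorname{Re}\chi\ge\tfrac34,\ |\operatorname{Im}\chi|\le\kappa'\sqrt{\operatorname{Re}\chi}+1\}.$$
A point $\chi\in\partial\Omega'$ is at distance at least $|\chi|^{1/2}/K$ from $\Omega$. Since $|\alpha|\ge\frac12$, every unit vector satisfies
$$|\langle(\chi Q-M)w,w\rangle|=|\alpha|\frac{|\chi-\alpha/q|}{|\alpha/q|}\ge\frac{|\chi|^{-1/2}}K.$$
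Thus $(\chi-Z)^{-1}=\chi^{-1}[I+(\chi Q-M)^{-1}M]$ has norm at most $K|\chi|^{-1/2}$. For $\psi$ bounded and holomorphic on $\Omega'$, Cauchy's formula gives
$$\|Z^{-1}\psi(Z)\|\le K\int_{\partial\Omega'}|\psi(\chi)|\,|\chi|^{-3/2}\,|d\chi|.\tag{11}$$
The weight in (11) is integrable.

Let $\psi_A(\chi)=\exp(-Ae^{b\sqrt\chi})$ with $0<A\le1$. On $\Omega'$ we have $|\operatorname{Im}\sqrt\chi|\le\kappa'/2+o(1)$ as $\chi\to\infty$, and $b\kappa'/2<\pi/2$. So there is $\gamma>0$ with
$$|\psi_A(\chi)|\le K\exp\big(-\gamma Ae^{b\sqrt{\operatorname{Re}\chi}}\big)\qquad(\chi\in\Omega').\tag{12}$$
As $A\to0$, $\psi_A\to1$ boundedly. By (11) and dominated convergence, we can fix $A$, independently of the problem, such that $\|Z^{-1}(I-\psi_A(Z))\|\le\frac1{16}$. Now
$$(I-T)\delta^k=Z^{-1}(I-\psi_A(Z))\delta^k+Z^{-1}\psi_A(Z)(I-Z^{-1})^{k-1}\delta^1.\tag{13}$$

On $\Omega'$ we have $|1-1/\chi|^2=1-(2\operatorname{Re}\chi-1)/|\chi|^2<1$. We split $\Omega'$ in two.

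- Where $\operatorname{Re}\chi\le(b^{-1}\log k)^2$, we have $|1-1/\chi|^{k-1}\le\exp(-(b^2-o(1))\Lambda_k)$.
- Elsewhere, (12) gives $|\psi_A|\le Ke^{-\gamma Ak}$.

By (6) and (11), the last term of (13) has norm at most $Ke^{-c\Lambda_k/2}\sqrt{\mathcal E_0}$. This is (7), and the upper bounds in (a), (b) and the first part of (c) follow.

When $\hat{\mathbf f}>0$, a single neighborhood of $\hat{\mathbf f}$, depending on the problem, makes the ratio in (2) at most $2Ke^{-c\Lambda_k}$ for all $k\ge2$ at once. Indeed, $T$ has spectral radius below one by (5), so local geometric convergence covers all large $k$. The bound on $r_k$ covers the finitely many others.

## 5 Construction of the Worst-Case Problems

Our problems are long chains. A path at the start of the chain supplies a state that loses likelihood. The rest of the chain allows this state to appear at a prescribed iteration, at an initial cost matching the upper bound.

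### 5.1 Problems defined by graphs

Take a connected bipartite graph with at least one *half-edge*, that is, an edge with only one end. The vertices are voxels, and the edges and half-edges are bins. Set $H_{ij}=1$ when $j$ is an end of $i$, and $H_{ij}=0$ otherwise. The *label* of a bin is the index of its subset. We require the $d_j$ bins at a vertex $j$ to have distinct labels.

To each incident pair $(i,j)$ we attach a *starter*. It consists of a new voxel and a new bin with the label of $i$. This bin sees $j$ with weight $\epsilon>0$ and the new voxel with weight $1$. Finally, put $\mathbf g=H\mathbf 1$. Connectivity and the half-edge make $H$ injective, so the problem is regular with $\hat{\mathbf f}=\mathbf 1$. For rational $\epsilon$, a common scaling of $H$ and $\mathbf g$ makes the counts integers.

Let $\sigma_j=\pm1$ be the bipartition. Write $f_j=1+\sigma_jx_j$ and $\mathcal C_{ij}=1+\sigma_jw_i$, with $w_i=0$ on half-edges. Let $\epsilon+\sigma_jt_{ij}$ be the count that the starter of $(i,j)$ assigns to $j$. Then
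$$x_j=\frac{\sum_{i\ni j}(w_i+t_{ij})}{(1+\epsilon)d_j}.$$
The linearized updates of an edge $i=\{j,j'\}$ and of a starter are
$$w_i\leftarrow\frac{x_j+x_{j'}}2,\qquad t_{ij}\leftarrow\frac{\epsilon}{1+\epsilon}(x_j+t_{ij}),\tag{14}$$
and
$$\mathcal E=\frac12\sum_{\text{edges}}(x_j-x_{j'})^2+\sum_{\text{half-edges}}x_j^2+\sum_{(i,j)}\frac{(\epsilon x_j-t_{ij})^2}{1+\epsilon}.\tag{15}$$

Perturbing only the starter voxels of $\mathbf f^0$, by $-\sigma_j(1+\epsilon)t_{ij}/\epsilon$, produces any initial state of the form $(w,t)=(0,t)$. Its cost is
$$\mathcal E_0=(1+\epsilon)\epsilon^{-2}\sum t_{ij}^2.\tag{16}$$

We also use (14) and (15) on infinite graphs of bounded degree, with $(w,t)$ in unweighted $\ell^2$. The updates and $\mathcal E$ are then bounded, of finite range, and norm-continuous in $\epsilon\ge0$. The case $\epsilon=0$, $t=0$ is the problem without starters. We call a real state $y$ *losing* if $\mathcal E(Ty)>\mathcal E(y)$. This is an open condition.

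### 5.2 A losing state made of slow eigenvectors

Consider the infinite path without starters, with half-edge $0$ and edges $1,2,\dots$, labelled $1,2,3,1,2,3,\dots$ starting from bin $0$. Here
$$w_i\leftarrow\frac{w_{i-1}+2w_i+w_{i+1}}4,\qquad\mathcal E(w)=\frac18\sum_{i\ge1}(w_{i+1}-w_{i-1})^2+\frac14w_1^2.\tag{17}$$

Let $y_i=(-1)^i$ for $1\le i\le m$, and $y_i=0$ otherwise. Then $\mathcal E(y)$ is bounded in $m$. Away from the ends, $(Ty)_i/y_i$ equals $0,\frac14,\frac7{16}$ on labels $1,2,3$. So $\mathcal E(Ty)$ grows linearly in $m$, and $y$ is losing for large $m$.

For $0<\theta<\pi$, let $\lambda\in(\frac12,1)$ and $\lambda'<0$ be the roots of $2\lambda^2-\lambda\cos\theta-1=0$. Put
$$\eta_i=i-2\lfloor i/3\rfloor,\qquad v_i(\theta)=\lambda^{\eta_i}\sin i\theta .$$
A neighbor of bin $i$ has exponent $\eta_i-1$ if its label is smaller, and $\eta_i+1$ if it is larger. Substitution in (17) then gives $Tv=\lambda^2v$. Since $\eta_i\ge i/3$ and $1-\lambda\ge\theta^2/K$, the map $\theta\mapsto v(\theta)\in\ell^2$ is real analytic and $\|v(\theta)\|\le K/\theta$.

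We claim that these vectors span a dense subspace. For $p\ge1$, their closed span contains the norm-convergent integral
$$G^p=\int_0^\pi\frac{\lambda^{1-\eta_p}\sin p\theta}{\lambda-\lambda'}\,v(\theta)\,d\theta .$$
The substitution $\theta\to\pi-\theta$ sends $(\lambda,\lambda')$ to $(-\lambda',-\lambda)$. With $e=\eta_i-\eta_p+1$, and since $\eta_i\equiv i\pmod 2$, it gives
$$G^p_i=\frac12\int_0^\pi\frac{\lambda^e-\lambda'^e}{\lambda-\lambda'}\sin i\theta\,\sin p\theta\,d\theta .$$
The quotient is zero for $e=0$. Otherwise it is a polynomial of degree $|e|-1$ in $\cos\theta$, because $\lambda+\lambda'=\frac12\cos\theta$ and $\lambda\lambda'=-\frac12$.

So $G_i^p=0$ unless $|e|-1\ge|i-p|$, which forces $\eta_i-\eta_p=|i-p|$. Thus $G_p^p=\pi/4$, and the other nonzero entries of $G^p$ lie on finitely many bins of larger label. By downward induction on the label, the closed span contains every coordinate vector.

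By analyticity, a vector orthogonal to $v(\theta)$ for all small $\theta$ is orthogonal to every $v(\theta)$. We conclude that *for every $\theta_0>0$, some finite real combination of the $v(\theta)$ with $\theta<\theta_0$ is losing.*

### 5.3 Cells and their transfer matrices

A *cell* is a finite connected labelled bipartite graph with two dangling edges, the in-port and the out-port, both of label $1$. We join cells by identifying an out-port with the next in-port.

Let $P$ and $V$ now refer to the graph without starters. They act vertex by vertex. For a complex number $s$, define the following functions on incident pairs:
$$X=\frac{(P-sV)(w+t)}{1+\epsilon},\qquad F=(1-s)w-X.$$
If the entries of smaller label have been multiplied by $1-s$, then $X_{ij}$ is the value of $x_j$ when bin $i$ is visited. Hence $T(w,t)=(1-s)(w,t)$ provided that
$$F_{ij}+F_{ij'}=0\ \text{ on every edge }i=\{j,j'\},\qquad(1-s)t=\frac{\epsilon}{1+\epsilon}(X+t).\tag{18}$$

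Prescribe the port values $w_1,w_2$ of one cell, and impose (18) on its interior edges and its starters. At $s=\epsilon=0$ this is the Dirichlet problem for the energy $\|(I-P)w\|^2$, which has a unique solution. The solution therefore exists and is holomorphic for small $(s,\epsilon)$. Write the values of $F$ at the two ports as $F_a=\sum_bY_{ab}w_b$.

Let $h$ be the Dirichlet solution with port values $0,1$. With sums over the pairs in the cell, and $\phi=(V-V^*)1$ as in (9), define
$$q=\|(I-P)h\|^2>0,\qquad\mu=\langle(I-V)1,1\rangle=\sum_j\frac{d_j+1}2,\qquad\nu=\langle\phi,h\rangle .$$
Take $\epsilon=0$, so that $F=(I-P)w-s(I-V)w$. Pair $F$ with $h^1=1-h$ and $h^2=h$. The interior edges cancel by (18), leaving
$$Y_{ab}=(-1)^{a+b}q-s\langle(I-V)h^b,h^a\rangle+O(s^2).$$

Since $Y_{12}\ne0$, there is a holomorphic *transfer matrix* taking $(w_1,-F_1)$ to $(w_2,F_2)$. By (18), these matrices multiply along a chain. The eigenvalues $\omega_\pm$ solve $Y_{12}\omega^2+(Y_{11}+Y_{22})\omega+Y_{21}=0$, so
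$$\omega_+\omega_-=1-\frac{\nu s}q+O(s^2),\qquad(1-\omega_+)(1-\omega_-)=\frac{\mu s}q+O(s^2).$$
It follows that
$$\log\omega_\pm=-\frac{\nu s}{2q}\pm\mathrm i\sqrt{\frac{\mu s}q}+O(|s|^{3/2}).\tag{19}$$

For $\epsilon>0$ and $s=0$, (18) gives $t=\epsilon X$ and $X=Pw$. The starters therefore change $Y$ by only $O(\epsilon s)$. So (19) holds uniformly for small $\epsilon$, with $\mu$ and $\nu$ changed by real amounts of order $\epsilon$.

### 5.4 Choice of the cell

For a cell with $\nu>0$, put
$$c_{\rm cell}=2\pi^2q\mu/\nu^2 .$$
We shall show that this constant governs the lower bound, so we want it small.

The *path cell* has $L\ge3$ vertices, and its bins are labelled $1,2,\dots,L,1$. Here $h$ is linear, $q=1/(2L)$, $\mu=3L/2$ and $\nu=(L-2)/(2L)$. Hence
$$c_{\rm cell}=6\pi^2L^2/(L-2)^2.\tag{20}$$

The *band cell* makes the Cauchy–Schwarz step behind (10) nearly an equality. Fix $n\ge2$ and let $L$ be large and even. The vertices are $a_1,\dots,a_{L/2}$ and $b_1,\dots,b_{L/2}$. Join $a_p$ to $b_{p'}$ when $0\le p'-p<n$, and label this edge $p+p'$. Attach the in-port to $b_1$ and the out-port to $a_{L/2}$. All degrees are at most $n$. Apart from $O(1)$ vertices near the ports, each vertex has $n$ interior edges with consecutive labels.

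Let $\tilde h=(p+p')/L$ on the interior edges, with port values $0,1$. Since $h$ minimizes the energy,
$$q\le\|(I-P)\tilde h\|^2=\frac{n(n^2-1)}{12L}+O(L^{-2}),\qquad\mu=\frac{L(n+1)}2+O(1).$$

On an edge with $p'-p=r$ away from the ports, $\phi$ equals $(2r+1-n)/n$ at $a_p$ and the negative of this at $b_{p'}$. Summing vertex by vertex gives $\langle\phi,\tilde h\rangle=(n^2-1)/6+O(1/L)$.

Summing edge by edge shows that only $O(1)$ bins contribute to $\langle\phi,h-\tilde h\rangle$, all at bounded distance from a port. On these bins $h-\tilde h=O(L^{-1/2})$, since $h$ changes by at most $\sqrt{2q}$ between adjacent bins. Thus $\nu\to(n^2-1)/6$, and
$$\limsup_{L\to\infty}c_{\rm cell}\le\frac{3\pi^2n}{n-1}=c_n.\tag{21}$$

## 6 Proof of the Lower Bound

Fix one of these cells and $c>c_{\rm cell}$. In this section, we construct for each large $k$ a finite problem with $r_k\ge e^{-c\Lambda_k}/K$. Choose $a$ with
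$$0<a<\frac{\nu}{2\sqrt{q\mu}},\qquad\frac{\pi^2}{2a^2}<c.\tag{22}$$

### 6.1 Eigenvectors of the chain

Our chain consists of $m$ three-vertex path cells followed by infinitely many copies of the chosen cell. Its first in-port is a half-edge.

Put $s=\xi^{-2}$. By (19) and (22), there are $\rho_0,\gamma>0$ such that the eigenvalues for the chosen cell satisfy $|\omega_\pm|\le\exp(-\gamma/|\xi|^2)$ on the half-strip
$$\Sigma=\{\xi:\operatorname{Re}\xi\ge\rho_0,\ |\operatorname{Im}\xi|\le a\},$$
for all small $\epsilon\ge0$. We take $\rho_0$ large enough that the transfer matrices of both cells are defined. By triangularization, the $p$th power of the chosen cell's matrix has norm at most $K(1+p)e^{-\gamma p/|\xi|^2}$.

Start with the data $(0,1)$ at the half-edge and propagate through the cells. This gives a holomorphic family $u(\xi)\in\ell^2$ with
$$Tu(\xi)=(1-\xi^{-2})u(\xi),\qquad\|u(\xi)\|\le K|\xi|^3\qquad(\xi\in\Sigma).\tag{23}$$
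Here $K$ may depend on $m$, but $\Sigma$ does not.

First take $\epsilon=0$ and a real $\xi>\rho_0$. On the initial path, $u(\xi)$ is a nonzero multiple of $v(\theta)$, where $\lambda^2=1-\xi^{-2}$. The multiple does not depend on $m$. The data at the end of this path tend to zero as $m\to\infty$, and so does the norm of the rest of $u(\xi)$.

Since $T$ and $\mathcal E$ have finite range and are bounded uniformly in $m$, the losing combination of Sec. 5.2 yields, for large $m$, a losing state
$$y=\sum_r\alpha_ru(\xi_r),\qquad\alpha_r\in\mathbb R,\quad\xi_r>\rho_0,\tag{24}$$
with finitely many terms. Fix this $m$. By dominated convergence, each $u(\xi_r)$ is continuous in $\epsilon$ as an element of $\ell^2$. So (24) remains losing for small $\epsilon>0$.

### 6.2 Compatibility with the COSEM initialization

COSEM cannot be started from an arbitrary state. We show that the starters reproduce any state up to a geometrically decaying error. Let $T'=T_1U$, and define $\iota(w,t)=(0,t')$ by $t'_{ij}=w_i$.

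At $\epsilon=0$, $T'$ maps into the subspace $\{t=0\}$ and is boundedly invertible on it. Indeed, each sub-iteration replaces $w_i$ by $\frac12(d_j^{-1}+d_{j'}^{-1})w_i$ plus entries that it leaves unchanged. Thus $0$ is isolated in the spectrum. The Riesz projection $\mathcal R_0$ for the rest of the spectrum projects onto $\{t=0\}$ along $\ker T'$.

Moreover, $T'\iota(w,0)=T'(w,0)$, because at $\epsilon=0$ the updates use only the sums $w_i+t_{ij}$. Hence $\mathcal R_0\iota\mathcal R_0=\mathcal R_0$.

A separated part of the spectrum persists under small bounded perturbations, and its Riesz projection is norm-continuous [13, Ch. IV, §3]. For small $\epsilon$, the perturbed projection $\mathcal R$ therefore has two properties:

- The spectral radius of $T'$ on $\ker\mathcal R$ is below $\frac12$.
- $\mathcal R\iota\mathcal R$ is invertible on the range of $\mathcal R$.

Fix such an $\epsilon>0$, small enough also for Sec. 6.1. Put $\Gamma=\iota(\mathcal R\iota\mathcal R)^{-1}\mathcal R$. Then $\Gamma u$ has the form $(0,t)$, and $u-\Gamma u\in\ker\mathcal R$.

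Let $\mathcal P_k$ be the restriction of $UT'^{k-1}$ to the states $(0,t)$. It maps an admissible initial state to the state after $k$ iterations. Since $T^k=UT'^{k-1}T_1$, every state $u$ satisfies
$$\|T^ku-\mathcal P_k\Gamma T_1u\|\le K2^{-k}\|u\|.\tag{25}$$

### 6.3 Reaching the losing state at iteration $k$

Let $R_k=e^{c\Lambda_k/2}$. Let $\Delta_k$ be the distance from $y$ to the image under $\mathcal P_k$ of the real ball of radius $R_k$. We show that $\Delta_k\to0$.

If $\Delta_k>0$, separation from a convex set gives a real unit vector $e_k$ with
$$\langle y,e_k\rangle\ge\Delta_k+R_k\|\mathcal P_k^*e_k\|.\tag{26}$$
In particular, $\|\mathcal P_k^*e_k\|\le\|y\|/R_k$. Put $\Phi_k(\xi)=\langle u(\xi),e_k\rangle/(K\xi^3)$, with $K$ from (23), so that $|\Phi_k|\le1$ on $\Sigma$. By (23) and (25), we also have
$$|\Phi_k(\xi)|\le K|1-\xi^{-2}|^{-k}(R_k^{-1}+2^{-k}).$$

Let $\rho_k=(2a/\pi)\log(k/\log^3k)$. On the segment $\operatorname{Re}\xi=\rho_k$ of $\Sigma$,
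$$|1-\xi^{-2}|^{-k}\le\exp\Big(\Big(\frac{\pi^2}{4a^2}+o(1)\Big)\Lambda_k\Big).$$
By (22), there is $\gamma'>0$ such that $|\Phi_k|\le e^{-\gamma'\Lambda_k}$ on this segment for large $k$.

Now apply the maximum principle on the rectangle $\Sigma\cap\{\operatorname{Re}\xi\le\rho_k\}$. It gives
$$\log|\Phi_k(\xi)|\le-\gamma'\Lambda_k\,\frac{\sinh\frac{\pi(\operatorname{Re}\xi-\rho_0)}{2a}}{\sinh\frac{\pi(\rho_k-\rho_0)}{2a}}\,\cos\frac{\pi\operatorname{Im}\xi}{2a},$$
since the left side is subharmonic, the right side is harmonic, and the inequality holds on the boundary. The denominator is $O(k/\log^3k)=o(\Lambda_k)$. Therefore $\Phi_k(\xi_r)\to0$ for each $r$. By (24) and (26), $\Delta_k\to0$.

For large $k$, we thus have an initial state $(0,t)$ of norm at most $R_k$ for which $\mathcal E$ increases in iteration $k$ by more than $\frac12(\mathcal E(Ty)-\mathcal E(y))$. By continuity, we may take $t$ finitely supported.

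Cut the chain beyond the range of $k+1$ iterations. The result is a finite regular problem with the same linearized iterates up to that time. By (4) and (16),
$$r_k\ge R_k^{-2}/K=e^{-c\Lambda_k}/K.$$

With (20), this proves the lower bound in (c) for $L\ge3$. Starters add no new label at any vertex, so (21) proves the lower bound in (b). Letting $n\to\infty$ proves (a).

## 7 The Case of Two Subsets

In this section, we finish the proof of (c) and show that closeness to the solution cannot be dropped.

### 7.1 Geometric upper bound

Take square roots in the $Q$ inner product. Then $\tilde T=T_2^{1/2}T_1T_2^{1/2}$ is self-adjoint with spectrum in $[0,1]$. Put $v^k=\tilde T^{k-1}T_2^{1/2}\Pi x^0$. We have $w^k=T_2^{1/2}v^k$ and $\|v^{k+1}\|_Q\le\|w^k\|_Q\le\|v^k\|_Q$.

There is an absolute $z_0<1$ such that, for $z\in[0,1]$,
$$(1-z)^2z^{2k-2}\le\tfrac1{2560}(1-z^2)z^{2k}+z_0^{2k-2}.$$
Indeed, the first term on the right suffices for $z\ge z_0$, and the second otherwise. By (5), (6) and the spectral theorem,
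$$\|(I-T)\delta^k\|^2\le\|\delta^k\|_Q^2\le\|(I-\tilde T)v^k\|_Q^2\le\frac{\|w^k\|_Q^2-\|w^{k+2}\|_Q^2}{2560}+z_0^{2k-2}\mathcal E_0 .$$

The first inequality also gives $\|\delta^{k+1}\|\le2\|\delta^k\|$. So by (5) the last numerator is at most $10\|\delta^k\|^2$. Hence (7) holds with $\tau=z_0^{k-1}$, and $r_k\le32z_0^{2k-2}$.

### 7.2 Geometric lower bound

Take the path without starters with bins $0,\dots,24$, where $0$ and $24$ are half-edges. Let $S_1$ contain the odd bins and $S_2$ the even bins. Let $y_i=i(24-i)$ for even $i$, and $y_i=i(24-i)-9$ for odd $i$.

Then $(Ty)_i-i(24-i)$ equals $-5$ on odd bins and $-3$ on interior even bins. By (15),
$$8\big(\mathcal E(Ty)-\mathcal E(y)\big)=2(41^2-44^2)+4(18^2-14^2)=2.$$
The maps $T_1,T_2$ are invertible, and on a path $x^0\mapsto\Pi x^0$ is onto. So $w^k=y$ for some $x^0$ with $\mathcal E_0\le K^k$. This completes the proof of the theorem.

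### 7.3 Distant starting points

Let $\epsilon$ be small, and take three voxels and six bins:

- $S_1$ has rows $(1,1,0),(1,0,0),(\epsilon,0,1)$ and counts $1,1,4$.
- $S_2$ has rows $(1,1,0),(0,1,0),(0,\epsilon,1)$ and counts $1,1,2$.

Start from $(f_1,f_2)=(25,15)/(12+4\epsilon)$ and $f_3\in(0,1]$. Let $t$ count sub-iterations, and let $p_t$ be the value of $f_1/(f_1+f_2)$ at time $t$, with $p_{-1}=p_0=\frac58$.

Both $f_1$ and $f_2$ stay in $[\frac14,4]$, so each sub-iteration sends $f_3$ to at least $f_3/(4\epsilon+f_3)$. Once $f_3\ge\sqrt\epsilon$, all its later values are at least $\frac12$. Given $k\ge2$, the intermediate value theorem therefore supplies an initial $f_3$ for which $f_3=\sqrt\epsilon$ at time $2k-2$, and $f_3<\sqrt\epsilon$ earlier.

The following hold up to $O(\sqrt\epsilon)$, uniformly in $k$. Before time $2k-2$, $p_{t+1}=(p_t+p_{t-1}+5)/10$. This recursion contracts, so $p_t$ stays at $\frac58$. The next two sub-iterations transfer the counts $4$ and $2$ to voxel $3$, after which $f_1+f_2=\frac43$ and $f_3=3$. At times $2k-1,\dots,2k+2$, $p_t$ takes the values $\frac38,\frac12,\frac{15}{32},\frac{63}{128}$. Thus
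$$E(\mathbf f^{k+1})-E(\mathbf f^k)=\log\tfrac{4096}{4095}+O(\sqrt\epsilon).$$

For fixed small $\epsilon$, the initial gap is bounded in $k$. So in one fixed problem, a suitable starting image makes any prescribed iteration $k\ge2$ lose a fixed fraction of that gap.

## 8 Conclusions

We have determined, to leading order in the exponent, how nearly monotone COSEM-ML is close to a nondegenerate solution. Iteration $k$ loses at most a fraction $\exp(-(3\pi^2-o(1))k/\log^2k)$ of the initial gap, whatever the conditioning. The constant $3\pi^2$ cannot be increased.

The lower bounds also hold for the COSEM-MAP algorithm of [5] with its quadratic prior. In the examples of Secs. 6 and 7.2, the constant image minimizes the prior as well, so the analogue of (4) is continuous at prior parameter $\beta=0$. Multiplying $H$ by $\rho$ is equivalent to dividing $\beta$ by $\rho^2$, so every $\beta>0$ is covered.

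We have not proved an upper bound for COSEM-MAP or for single sub-iterations. For fixed $L\ge3$, the constant in the exponent is only located between $3\pi^2L/(L-1)$ and $6\pi^2L^2/(L-2)^2$. We have also not estimated $K$ in Sec. 4 numerically, so the theorem does not by itself explain the monotonicity observed in early iterations.
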